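# Sharp tail bounds for frequencies of rare events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a class of sets inside a region of small probability, the maximal deviation of the empirical measure satisfies the Chernoff bound of the region itself, multiplied by only a fractional power of the shattering coefficient. This power is optimal, and the worst-case tail probability over classes of a given Vapnik–Chervonenkis dimension is determined up to a constant factor. We also obtain an explicit confidence bound with an optimal leading term.

## 1. Introduction

Consider i.i.d. observations $X_1,\dots,X_n$ with law $\mu$ on $\mathbb R^d$ and empirical measure $\mu_n$. Let $\mathcal A$ be a non-empty class of Borel subsets of a Borel set $\mathbb A$, with
$$p:=\mu(\mathbb A)\in(0,1/2]. \tag{1.1}$$
The shattering coefficient $S(m)$ is the largest number of traces of $\mathcal A$ on $m$ points. Whenever the integer $V\ge1$ appears, the Vapnik–Chervonenkis (VC) dimension of $\mathcal A$ is assumed to be at most $V$.

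Lhaut, Sabourin and Segers (2022, Theorem 3.1) proved that if $np\ge4\log(4/\delta)$, then with probability at least $1-\delta$,
$$\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|\le\frac{2\log(4/\delta)}{3n}+\sqrt{\frac pn}\Big(\sqrt{2\log(4/\delta)}+2\sqrt{\log(8/\delta)+\log S(\lfloor4np\rfloor)}+1\Big).\tag{1.2}$$
Their Corollary 4.4 replaces the right-hand side by
$$\frac{2\log(1/\delta)}{3n}+\sqrt{\frac pn}\Big(2\sqrt{\log(1/\delta)}+\sqrt{2\log2+2V\log(2np+1)}+1\Big),\tag{1.3}$$
which the survey of Clémençon and Sabourin (2026) presents as the best known bound.

Our aim is to find the true size of the tail probability under (1.1). Put
$$D^\pm:=\sup_{A\in\mathcal A}\pm\big(\mu_n(A)-\mu(A)\big).$$
Given $q\in(0,1/2]$ with $q\ne p$, write $D=D^+$ if $q>p$ and $D=D^-$ if $q<p$. Define $\theta\neq0$, $\lambda$, $\kappa$ and $T$ by
$$\frac{\theta}{1-e^{-\theta}}=\frac qp,\qquad\lambda=\log\frac{q(1-p)}{p(1-q)},\qquad\kappa=\frac\lambda\theta,\qquad T=\frac{n(q-p)^2}{p},\tag{1.4}$$
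and let $\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. We always have $0<\kappa<1$, and $\kappa$ is close to $1/2$ when $p$ is small and $q/p$ is close to one.

In Section 3 we bound $\mathrm P(D>|q-p|)$ by $e^{-n\,\mathrm{kl}(q,p)}$ times essentially the $\kappa$-th power of a shattering coefficient. For rare events, uniformity thus costs about the *square root* of the number of traces. We also show that, in the leading term of (1.2), the coefficients $\sqrt2$ and $2$ can both be lowered to $1/\sqrt2$, and that this is optimal. Our main result (Section 4) is the two-sided estimate
$$\sup_{\mathcal A:\ \text{VC dimension}\,\le V}\mathrm P(D>|q-p|)\ \asymp\ \Big(\frac{T^V}{\sqrt{\log T}}\Big)^{\kappa}\,\frac{e^{-n\,\mathrm{kl}(q,p)}}{\sqrt T},\tag{1.5}$$
for atomless $\mu$. It holds uniformly as $p\to0$ and covers both moderate and large deviations. Section 5 compares the bounds numerically.

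Goix et al. (2015) obtained the rate $\sqrt{pV/n}$ with an unspecified constant, and Clémençon et al. (2023) gave a large explicit one. The relative deviation inequality of Portier (2026), which sharpens that of Anthony and Shawe-Taylor (1993), gives the bound $\frac32S(2n)e^{-T/4}$ for $q<p$.

The closest precedent for (1.5) is the bound $C_VM^{2V-1}e^{-2M^2}$ of Talagrand (1994), for a deviation $M/\sqrt n$ with $M\geq 1$ over an unrestricted class. There the complexity $(M^2)^V$ enters with power one. Talagrand also lowers the power of $M$ when few sets have nearly maximal variance. No such assumption is made here.

**Remark 1.1 (Measurability).** We take $\mathcal A$ countable, or pointwise measurable as in Lhaut et al. (2022, Remark 1.1). The event that a supremum strictly exceeds a level is then an increasing union of the same events for finite subclasses. Our upper bounds involve the class only through $S$ or $V$, so we may assume in their proofs that $\mathcal A$ is finite.

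## 2. Changes of measure for rare events

Let $N$ be the restriction of $n\mu_n$ to $\mathbb A$, and let $K=N(\mathbb A)$. Given $K$, the points of $N$ are i.i.d. with law $\mu(\cdot\mid\mathbb A)$; this is the conditioning trick of Lhaut et al. (2022, Lemma 2.1). We keep this conditional law and change the law of $K$.

Under $\mathrm P_q$, let $K$ be $\mathrm{Bin}(n,q)$, so that $\mathrm P=\mathrm P_p$. Under $\Pi^c$, let $K$ be Poisson with mean $cnp$, so that $N$ is a Poisson process with intensity $cn\mu$ on $\mathbb A$. Each $\mathrm{Bin}(n,q)$ probability is at most $(1-q)^{-1}$ times the corresponding Poisson$(nq)$ probability (Dümbgen and Wellner, 2020, Theorem 1). Hence
$$\mathrm P_q\le(1-q)^{-1}\,\Pi^{q/p}.\tag{2.1}$$

For distinct $a,b>0$, let $\Pi_A^{a,b}$ be the law of the Poisson process with intensity $an\mu$ on $A$ and $bn\mu$ on $B=\mathbb A\setminus A$. Then
$$\frac{d\Pi_A^{a,b}}{d\Pi^c}=\Big(\frac ac\Big)^{N(A)}\Big(\frac bc\Big)^{N(B)}e^{-(a-c)n\mu(A)-(b-c)n\mu(B)}.\tag{2.2}$$
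We measure the size of this family by its Shtarkov (1987) sum,
$$W(a,b):=\int\max_{A\in\mathcal A}\frac{d\Pi_A^{a,b}}{d\Pi^c}\,d\Pi^c=\max_{(E_A)\text{ disjoint}}\ \sum_{A\in\mathcal A}\Pi_A^{a,b}(E_A),$$
which does not depend on $c$. Its logarithm is the maximal leakage, whose data processing property (Issa et al., 2020) underlies the next lemma. Esposito et al. (2021) used this quantity for generalization bounds. Below, $M_z$ is a Poisson variable with mean $z$.

**Lemma 2.1.** *For distinct $a,b>0$,*

*(i)* $W(a,b)\le\mathrm E\,S(M_{np|a-b|})$;

*(ii)* $W(a,b)\le\big[e^4(1+\tau/V)\big]^V$, *where* $\tau=np(a-b)\log(a/b)$.

*Proof.* Taking complements in $\mathbb A$ exchanges $a$ and $b$, so assume $a>b$. Let $N_0,N_1$ be independent Poisson processes on $\mathbb A$ with intensities $bn\mu$ and $(a-b)n\mu$. The configuration $N_0+N_1|_A$ has law $\Pi_A^{a,b}$, and it takes at most $S(N_1(\mathbb A))$ values as $A$ varies. For disjoint events $E_A$, it follows that
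$$\sum_A\mathbf 1\{N_0+N_1|_A\in E_A\}\le S(N_1(\mathbb A)).$$
Taking expectations gives (i). Part (ii) is proved in Appendix A. ∎

For any $\theta\ne0$, set
$$a_\theta=\frac{\theta}{1-e^{-\theta}},\qquad b_\theta=\frac\theta{e^\theta-1},\qquad\text{so that}\qquad a_\theta-b_\theta=\log(a_\theta/b_\theta)=\theta.$$
Since $1/a_\theta=\int_0^1e^{-\theta u}du$, the map $\theta\mapsto a_\theta$ increases from $0$ to $\infty$. Thus (1.4) has a unique solution $\theta$, with the sign of $q-p$. By Lemma 2.1,
$$W(a_\theta,b_\theta)\le w(\theta):=\min\Big\{\mathrm E\,S(M_{np|\theta|}),\ \big[e^4(1+np\theta^2/V)\big]^V\Big\},\tag{2.3}$$
where the second entry is dropped if the VC dimension is infinite.

With $x=\theta/2$, we have $b_\theta=x\coth x-x$ and
$$\gamma_\theta:=-\frac{\log b_\theta}\theta=1-\frac{\log a_\theta}{\theta}=\frac12+\frac1\theta\log\frac{\sinh x}x.$$
The elementary inequalities $0<\log(\sinh x/x)<\min(|x|,x^2/6)$ and $x\coth x\le1+x^2/3$ give
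$$0<\gamma_\theta<1,\qquad|\gamma_\theta-\tfrac12|\le\frac{|\theta|}{24},\qquad b_\theta-1-\log b_\theta\le\frac{\theta^2}8.\tag{2.4}$$

**Lemma 2.2.** *In (1.4), $0<\kappa<1$, and $\kappa=(1-\gamma_\theta)/(1-u)$ for some $u$ between $p$ and $q$. In particular, $\kappa\le\frac1{2(1-q)}$ if $q>p$, and $\kappa-\frac1{2(1-p)}\to0$ as $q/p\to1$.*

*Proof.* We have $\lambda=\int_p^q\frac{du}{u(1-u)}$ and $\log(q/p)=\theta(1-\gamma_\theta)$. The mean value theorem gives the formula for $\kappa$. Moreover,
$$\frac{a_\lambda}{a_\theta}=\frac{\lambda p(1-p)}{q-p}=\frac1{q-p}\int_p^q\frac{p(1-p)}{u(1-u)}\,du.$$
If $q>p$, this ratio is less than one, so $0<\lambda<\theta$. If $q<p$, it exceeds one, so $\theta<\lambda<0$. ∎

## 3. Working with a fractional power of the shattering coefficient

We split the deviation of $A$ into the deviation of $\mathbb A$ and the gain from deleting $\mathbb A\setminus A$. Tilting $K$ calls for an exponential moment of order $\lambda$ of this gain. The gain is controlled at the higher order $\theta$, its Cramér–Lundberg exponent, and this produces the power $\lambda/\theta$.

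**Theorem 3.1.** *Assume (1.1), let $q\in(0,1/2]\setminus\{p\}$, and let $\theta,\kappa,w$ be as in (1.4) and (2.3). For every $n\ge1$,*
$$\mathrm P(D>|q-p|)\le\Big(\frac{w(\theta)}{1-q}\Big)^{\kappa}e^{-n\,\mathrm{kl}(q,p)}.$$

*Proof.* For Borel sets $B\subseteq\mathbb A$, put $Z_B=\theta(n\mu(B)-N(B))$. Let
$$\mathcal B=\{\mathbb A\setminus A:A\in\mathcal A\},\qquad Z=\max_{B\in\mathcal B}Z_B,\qquad\xi=\theta(nq-K).$$
Since $n|\theta|D=\theta(K-np)+Z$, the event $\{D>|q-p|\}$ equals $\{Z>\xi\}$. Also $d\mathrm P/d\mathrm P_q=e^{-n\,\mathrm{kl}(q,p)+\kappa\xi}$. Therefore
$$e^{n\,\mathrm{kl}(q,p)}\,\mathrm P(D>|q-p|)=\mathrm E_q\big[e^{\kappa\xi}\mathbf 1\{Z>\xi\}\big].\tag{3.1}$$
The right-hand side is at most $\mathrm E_qe^{\kappa Z}\le(\mathrm E_qe^Z)^\kappa$, by Lemma 2.2 and Jensen's inequality. By (2.2), $e^{Z_{\mathbb A\setminus A}}$ is the density of $\Pi_A^{a_\theta,b_\theta}$ with respect to $\Pi^{a_\theta}=\Pi^{q/p}$. Hence (2.1) and (2.3) give
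$$\mathrm E_qe^Z\le w(\theta)/(1-q),\tag{3.2}$$
and the result follows. ∎

When $q/p$ is close to one, $np|\theta|\approx2n|q-p|$. The shattering coefficient is then evaluated far below the effective sample size $np$. For a prescribed confidence level, a different split yields an optimal leading term.

**Theorem 3.2.** *Assume (1.1), let $\delta\in(0,1)$ and put $L=\log(2/\delta)$. Define $R$ in either of the following ways:*

*(i)* $R=\log(8/\delta)+\log S(m)$, *for any integer $m\geq1$ such that* $m^2\ge17npR$;

*(ii)* $R=\log(4/\delta)+V\Big[8.3+\log\Big(1+\dfrac{\log(4/\delta)}{8V}\Big)\Big]$.

*Then, with probability at least $1-\delta$,*
$$\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|\le\sqrt{\frac p{2n}}\big(\sqrt L+\sqrt R\big)+\frac{\sqrt{LR}}{2n}.\tag{3.3}$$

As $S(m)\le2^m$, every sufficiently large $m$ is allowed in (i).

*Proof.* Take $\theta=\pm\sqrt{8R/(np)}$. We first check that
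$$2w(\theta)\le e^{R-L}.\tag{3.4}$$
In case (i), $z:=np|\theta|\le m\sqrt{8/17}\le m\log2$. Since $S(j)\le S(m)(1+2^{j-m})$ for all $j$, we get
$$\mathrm E\,S(M_z)\le S(m)(1+e^z2^{-m})\le2S(m).$$
In case (ii), put $\ell=\log(4/\delta)/V$. Then
$$1+np\theta^2/V=1+8R/V\le67.4+9\ell\le72(1+\ell/8),$$
and $4+\log72<8.3$. So (3.4) holds in both cases.

Write $b=b_\theta$, $\gamma=\gamma_\theta$ and $G=\pm(K-np)$, with the sign of $\theta$. By (2.2),
$$\log\max_A\frac{d\Pi_A^{a_\theta,b_\theta}}{d\Pi^1}=|\theta|(nD^\pm-\gamma G)-np(b-1-\log b).$$
Set $t_1=2R/|\theta|=\sqrt{npR/2}$. From (2.1), (2.3), (2.4) and (3.4),
$$\mathrm E\,e^{|\theta|(nD^\pm-\gamma G-t_1)}\le2w(\theta)\,e^{np\theta^2/8-2R}\le e^{-L}.$$
For $0<s<3$, we also have
$$\log\mathrm Ee^{sG}\le np(e^s-1-s)\le\frac{nps^2}{2(1-s/3)}.$$
Choosing $1/s=\sqrt{np/(2L)}+1/3$ and $t_2=\sqrt{2npL}+L/3$ gives $\mathrm Ee^{s(G-t_2)}\le e^{-L}$.

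Let $1/s_0=1/|\theta|+\gamma/s$. Hölder's inequality yields $\mathrm E\,e^{s_0(nD^\pm-t_1-\gamma t_2)}\le e^{-L}$, so that $\mathrm P(nD^\pm>t_1+\gamma t_2)\le\delta/2$. Finally, by (2.4) and $L\le R$,
$$\gamma t_2\le\Big(\frac12+\frac{|\theta|}{24}\Big)\sqrt{2npL}+\frac L3=\sqrt{\frac{npL}2}+\frac{\sqrt{LR}}6+\frac L3\le\sqrt{\frac{npL}2}+\frac{\sqrt{LR}}2.$$
A union bound over the two signs completes the proof. ∎

For a class of at most $e^H$ sets, (3.3) holds with $R=L+H+\log4$. Its leading term cannot be reduced by any constant factor.

**Proposition 3.3.** *Let $\eta\in(0,1)$, fix sufficiently large $L$ and $H$, and put $\delta=2e^{-L}$. Suppose that $\mu$ is atomless and that $\mathbb A$ varies with $n$ so that $p\to0$ and $np\to\infty$. For large $n$, some class of at most $e^H$ subsets of $\mathbb A$ satisfies*
$$\mathrm P\Big(D^+>(1-\eta)\sqrt{\tfrac p{2n}}\big(\sqrt L+\sqrt{L+H}\big)\Big)>\delta.$$

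*Proof.* Let $u=\frac12\big(1+\sqrt{L/(L+H)}\big)$. Take $\lfloor e^H\rfloor$ sets $A_j\subseteq\mathbb A$ which, under $\mu(\cdot\mid\mathbb A)$, are independent and have probability $u$. By the Lindeberg central limit theorem, the variables $\sqrt{n/p}\,(\mu_n-\mu)(A_j)$ converge jointly to $uG_0+\sqrt{u(1-u)}\,G_j$, where the $G_j$ are independent standard normal.

For large $L$ and $H$, the independent events $\{G_0>(1-\eta)\sqrt{2L}\}$ and $\{\max_{j\ge1}G_j>(1-\eta)\sqrt{2H}\}$ have probabilities at least $4\delta$ and $1/2$. To conclude, note that
$$u\sqrt{2L}+\sqrt{2u(1-u)H}=\big(\sqrt L+\sqrt{L+H}\big)/\sqrt2.\qquad∎$$

## 4. Working out the worst case

**Theorem 4.1.** *Let $V\ge1$ and $\eta\in(0,1)$. There are $c,C,T_0>0$, depending only on $V$ and $\eta$, with the following property. Assume (1.1) and, in the notation (1.4),*
$$q\le\tfrac12,\qquad\eta\le q/p\le1/\eta,\qquad\kappa\le1-\eta,\qquad T\ge T_0.$$
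*Let $\Psi$ be the right-hand side of (1.5).*

*(i) Every class of subsets of $\mathbb A$ with VC dimension at most $V$ satisfies $\mathrm P(D>|q-p|)\le C\Psi$.*

*(ii) If $\mu$ has no atoms in $\mathbb A$, some finite class of this kind satisfies $\mathrm P(D>|q-p|)\ge c\Psi$.*

The condition on $\kappa$ is automatic, for a smaller $\eta$, if $p$ stays away from $1/2$. Indeed, by Lemma 2.2, $\kappa$ is a continuous function of $(p,q/p)$ which extends to $p=0$ and to $q/p=1$, with values below one when $p<1/2$.

In this section and in Appendix B, the constants $c,C$, and those implied by $\asymp$, depend only on $V$ and $\eta$. We take $T$ large. The assumptions give
$$|\theta|\le C,\qquad\kappa\ge c,\qquad np\theta^2\asymp nq\theta^2\asymp T,\qquad nq\ge cT.$$
We use the standard local estimates that follow from Stirling's formula. Let $Y$ have mean $v$ and be Poisson, or binomial with success probability at most $1/2$. For each fixed $\Lambda$,
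$$\max_k\mathrm P(Y=k)\le\frac C{\sqrt v},\qquad\min_{|k-v|\le\Lambda\sqrt v}\mathrm P(Y=k)\ge\frac{c_\Lambda}{\sqrt v}\quad\text{if }v\ge v_\Lambda.\tag{4.1}$$

Keep $\mathcal B$, $Z_B$ and $Z$ from the proof of Theorem 3.1. Write $a=q/p$, $\Pi=\Pi^a$ and $v_B=\theta^2n\mu(B)$. Then
$$\log\mathrm E_\Pi e^{\alpha Z_B}=v_B\phi(\alpha),\qquad\phi(\alpha)=\theta^{-2}\big[\alpha\theta+a(e^{-\alpha\theta}-1)\big].$$
We have $\phi(0)=\phi(1)=0$, and $\phi''(\alpha)=ae^{-\alpha\theta}\asymp1$ on $[0,2]$. Consequently, each of
$$-\phi(\tfrac12),\quad\phi'(1),\quad\phi(2),\quad\phi(2)-2\phi(\tfrac32),\quad\phi'(2)-\phi(2)\tag{4.2}$$
lies in $[c,C]$.

Let $\Pi_{B,\alpha}$ have density $e^{\alpha Z_B-v_B\phi(\alpha)}$ with respect to $\Pi$. By (2.2), it equals $\Pi_{\mathbb A\setminus B}^{a,\,ae^{-\alpha\theta}}$. Lemma 2.1(ii) gives
$$W(a,ae^{-\alpha\theta})\le CT^V,\qquad0<\alpha\le2.\tag{4.3}$$

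For any Borel set $B\subseteq\mathbb A$ with $v_B>0$, any $y\in\mathbb R$ and $\alpha\in\{\frac12,1\}$, we have
$$\Pi(\alpha Z_B>y)\le C\,v_B^{-1/2}\,e^{-y+v_B\phi(\alpha)}.\tag{4.4}$$
Indeed, the left-hand side is $e^{-y+v_B\phi(\alpha)}$ times the $\Pi_{B,\alpha}$-expectation of $e^{-(\alpha Z_B-y)}\mathbf 1\{\alpha Z_B>y\}$. Under $\Pi_{B,\alpha}$, the variable $Z_B$ lives on a lattice of span $|\theta|$, and its atoms are at most $C|\theta|/\sqrt{v_B}$ by (4.1). Summing a geometric series gives (4.4).

Markov's inequality and (4.3) give $\Pi(Z>y)\le CT^Ve^{-y}$. The next lemma shows that the additional Gaussian factor in (4.4) survives the maximum. It is the source of the logarithm in (1.5).

**Lemma 4.2.** *There is $y_0=y_0(V,\eta)$ such that $\Pi(Z>y)\le CT^Ve^{-y}/\sqrt y$ for all $y\ge y_0$.*

*Proof.* Call $B\in\mathcal B$ *small* if $v_B\le y/\phi(2)$, and *large* otherwise. Markov's inequality, (4.3) with $\alpha=3/2$, and (4.2) give
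$$\Pi\Big(\max_{B\text{ small}}Z_B>y\Big)\le CT^V\exp\Big(-\frac{3y}2+\frac{\phi(3/2)}{\phi(2)}y\Big)\le CT^Ve^{-(1+c)y}.$$

Let $B$ be large. Under $\Pi_{B,2}$, the variable $Z_B$ has mean $v_B\phi'(2)\ge y+cv_B$ and variance at most $Cv_B$. By Chebyshev's inequality, $\Pi_{B,2}(Z_B>y)\ge1/2$ if $y_0$ is large enough.

Order the large sets, and let $E_B$ be the event that $B$ is the first maximizer of $Z_{B'}$ among them. Deleting a point of $N$ in $B$ (if $\theta>0$), or adding one (if $\theta<0$), raises $Z_B$ by $|\theta|$. It raises every other $Z_{B'}$ by $0$ or $|\theta|$, and so it preserves $E_B$. The conditional laws of $N$ given $N(B)=k$ and given $N(B)=k+1$ can be coupled to differ by one point of $B$. Hence $\Pi(E_B\mid Z_B)$ is a non-decreasing function of $Z_B$.

The density of $\Pi_{B,2}$ is also increasing in $Z_B$. Two non-decreasing functions of one real random variable have non-negative covariance. Applying this under $\Pi(\cdot\mid Z_B>y)$, we obtain
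$$\Pi(E_B\mid Z_B>y)\le\Pi_{B,2}(E_B\mid Z_B>y)\le2\,\Pi_{B,2}(E_B).$$
Since the events $E_B$ are disjoint,
$$\Pi\Big(\max_{B\text{ large}}Z_B>y\Big)=\sum_{B\text{ large}}\Pi(E_B,\,Z_B>y)\le2W(a,ae^{-2\theta})\max_{B\text{ large}}\Pi(Z_B>y).$$
We conclude by (4.3) and by (4.4) with $\alpha=1$. ∎

*Proof of Theorem 4.1(i).* Put $\xi_k=\theta(nq-k)$ and $\pi_k(y)=\Pi(Z>y\mid K=k)$. Identity (3.1) reads
$$e^{n\,\mathrm{kl}(q,p)}\,\mathrm P(D>|q-p|)=\sum_k\mathrm P_q(K=k)\,e^{\kappa\xi_k}\,\pi_k(\xi_k).\tag{4.5}$$
Let
$$y_*=\log\big(T^V/\sqrt{\log T}\big),\qquad y^*=\eta^{-1}(V+1)\log T.$$
We must bound (4.5) by $Ce^{\kappa y_*}/\sqrt T$. The $\xi_k$ are spaced by $|\theta|$, and $\mathrm P_q(K=k)\le C|\theta|/\sqrt T$ by (4.1).

*Terms with $\xi_k\le y_*$.* Using $\pi_k\le1$ and summing a geometric series, we bound their total by $Ce^{\kappa y_*}/\sqrt T$.

*Terms with $\xi_k>y^*$.* By (3.2), their total is at most
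$$\mathrm E_q\big[e^{\kappa Z}\mathbf 1\{Z>y^*\}\big]\le2w(\theta)\,e^{-\eta y^*}\le C/T.$$

*Terms with $y_*<\xi_k\le y^*$.* Here $|k-nq|/\sqrt{nq}\le C\log T/\sqrt T$. By the central limit theorem, $\Pi(K\le k)$ and $\Pi(K\ge k)$ are both at least $1/3$. Adding a point to $N$ can move $Z$ in only one direction, so $j\mapsto\pi_j(y)$ is monotone. With Lemma 4.2, this gives
$$\pi_k(\xi_k)\le3\,\Pi(Z>\xi_k)\le Ce^{y_*-\xi_k}.$$
Since $1-\kappa\ge\eta$, the total of these terms is at most
$$\frac{C|\theta|}{\sqrt T}\sum_{\xi_k>y_*}e^{y_*-(1-\kappa)\xi_k}\le\frac{Ce^{\kappa y_*}}{\sqrt T}.\qquad∎$$

The class for part (ii) is constructed in Appendix B.

## 5. Comparison with earlier bounds

For fixed $p$ and $q$, Theorem 4.1 shows that the worst-case probability has order
$$n^{\kappa V-1/2}(\log n)^{-\kappa/2}e^{-n\,\mathrm{kl}(q,p)}.$$
Since $S(m)\le(m+1)^V$ and $V$ is arbitrary, no bound of the form $Cn^CS(\lceil Cn\rceil)^{\kappa'}e^{-n\,\mathrm{kl}(q,p)}$ with $\kappa'<\kappa$ can hold for all classes. The power in Theorem 3.1 is therefore optimal for every admissible pair $(p,q)$. The constants in Theorem 4.1 are not explicit, and we do not claim that $e^4$ or $8.3$ is optimal.

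To compare (3.3) with (1.2), assume $np\ge4\log(4/\delta)$ and let $R_0=\log(8/\delta)+\log S(\lfloor4np\rfloor)$.

- If $R_0\le np/4$, then $m=\lfloor4np\rfloor$ is allowed in Theorem 3.2. The bound (3.3) is then at most $\sqrt{p/n}\,(0.96\sqrt L+0.71\sqrt{R_0})$, which is smaller than (1.2) term by term.
- If $R_0>np/4$, then (1.2) exceeds $p+\sqrt{2pL/n}+L/(3n)$. This last bound holds for every class by Bernstein's inequality, since the deviation is at most $\max(p,K/n)$.

Thus (3.3) improves on (1.2) whenever (1.2) is non-trivial. With choice (ii), it also contains no logarithm of $np$.

The table uses the example of Lhaut et al. (2022): half-lines, for which $S(m)=m+1$ and $V=1$, with $p=10^{-3}$ and $\delta=10^{-2}$. Each entry is a bound divided by $\sqrt{p/n}$ and rounded. The last row uses $m=141$, $m=468$ and choice (ii), respectively.

| Bound | $n=10^5$ | $n=10^6$ | $n=10^8$ |
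|---|---|---|---|
| Lhaut et al., (1.2) | 12.0 | 12.3 | 13.3 |
| Lhaut et al., (1.3) | 9.1 | 9.5 | 10.4 |
| Portier (2026), for $D^-$ only | 8.3 | 8.8 | 9.8 |
| Theorem 3.2 | 4.4 | 4.3 | 4.4 |

## Appendix A. The Shtarkov sum of a VC class

The argument is a form of chaining of mutual information (Asadi et al., 2018; Zhou et al., 2022), with the levels weighted by a random truncation as in Rhee and Glynn (2015). We use two published facts:

- Sauer's lemma: $S(\lfloor x\rfloor)\le(ex/V)^V$ for $x\ge V$.
- An inequality of Haussler (1995): if a random vector $\zeta$ takes values in a subset of $\{0,1\}^k$ of VC dimension at most $V$, then $\sum_i\mathrm E\operatorname{Var}(\zeta_i\mid\zeta_j,\ j\ne i)\le V$.

*Proof of Lemma 2.1(ii).* Assume $a>b$, and put $\beta=\frac12\log(a/b)$ and $\rho=\tanh\beta=(a-b)/(a+b)$. If $\beta>1/2$, then $np(a-b)\le\tau$. Part (i) and Sauer's lemma in the form $S(m)\le\sum_{j\le V}\binom mj$ give
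$$W(a,b)\le\sum_{j\le V}\frac{\tau^j}{j!}\le\big[e(1+\tau/V)\big]^V.$$
From now on, let $\beta\le1/2$.

*Step 1: reduction to the cube.* Let $x_1,\dots,x_M$ be a Poisson process on $\mathbb A$ with intensity $(a+b)n\mu$. For $A\in\mathcal A$, put $f_i=2\cdot\mathbf 1_A(x_i)-1$, and let $F\subseteq\{\pm1\}^M$ be the set of these vectors. Keeping each $x_i$ independently with probability $(1+\rho f_i)/2$ produces the law $\Pi_A^{a,b}$. Encode the retained points by $\sigma\in\{\pm1\}^M$. The expression of $W$ through disjoint events gives
$$W(a,b)\le\mathrm E\,\omega(F),\qquad\omega(F):=\sum_{\sigma\in\{\pm1\}^M}\max_{f\in F}\frac{e^{\beta\langle\sigma,f\rangle}}{(2\cosh\beta)^M}.$$

*Step 2: a bound for fixed $F$.* We claim that, for every real $m\ge V$,
$$\log\omega(F)\le V\big[3+\log(m/V)+2\beta\rho M/m\big].\tag{A.1}$$
We may assume $M\ge1$. Draw $\sigma$ with probability proportional to its summand in $\omega(F)$, and let $f=f(\sigma)$ be a maximizer. If $\Delta$ is the relative entropy of the law of $\sigma$ with respect to the uniform law, then
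$$\log\omega(F)=\beta\,\mathrm E\langle\sigma,f\rangle-M\log\cosh\beta-\Delta.\tag{A.2}$$

Let $I_1,I_2,\dots$ be i.i.d. uniform on $\{1,\dots,M\}$ and independent of $\sigma$. Let $\mathcal F_j$ be generated by $(I_i,f_{I_i})_{i\le j}$. Put $g_j=\mathrm E[f\mid\mathcal F_j]$, $d_0=g_0$ and $d_j=g_j-g_{j-1}$. Apply Haussler's inequality to $((1+f_{I_i})/2)_{i\le j+1}$, conditionally on the indices. By exchangeability,
$$\mathrm E|f-g_j|^2\le\frac{4MV}{j+1}.\tag{A.3}$$

The mutual information between $\sigma$ and $\mathcal F_j$ is at most $\log S(j)$. The conditional law of $\sigma$ given $\mathcal F_j$ therefore has mean relative entropy at most $\Delta+\log S(j)$ with respect to the uniform law. Also, concavity of $x\mapsto\log\cosh(\beta\sqrt x)$ gives
$$\log\cosh(\beta t)\le\log\cosh\beta+\frac{\beta\rho}2(t^2-1),\qquad t\in\mathbb R.$$
By the variational formula for relative entropy, every $\mathcal F_j$-measurable vector $u\in\mathbb R^M$ thus satisfies
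$$\beta\,\mathrm E\langle\sigma,u\rangle-M\log\cosh\beta-\Delta\le\log S(j)+\frac{\beta\rho}2\big(\mathrm E|u|^2-M\big).\tag{A.4}$$

Let $J=\lfloor m/U^2\rfloor$ with $U$ uniform on $(0,1)$. Then $\mathrm P(J\ge i)=1/c_i$, where $c_i=\max(1,\sqrt{i/m})$. Set $u_j=\sum_{i\le j}c_id_i$. Exchanging sums and using the orthogonality of martingale increments, we get
$$\sum_j\mathrm P(J=j)\,u_j=f,\qquad\sum_j\mathrm P(J=j)\,\mathrm E|u_j|^2=\sum_ic_i\,\mathrm E|d_i|^2,\qquad\sum_i\mathrm E|d_i|^2=M.$$
These series converge absolutely (in $L^1$ for the first), because $g_j=f$ once every index has been drawn, so that $\mathrm E|d_i|^2$ decays geometrically. By (A.3),
$$\sum_i(c_i-1)\mathrm E|d_i|^2=\sum_{j\ge0}(c_{j+1}-c_j)\,\mathrm E|f-g_j|^2\le4MV\int_m^\infty\frac{dx}{2x\sqrt{mx}}=\frac{4MV}m.$$
Sauer's lemma gives $\mathrm E\log S(J)\le V[3+\log(m/V)]$. Averaging (A.4) for $u=u_j$ with weights $\mathrm P(J=j)$, and using (A.2), proves (A.1).

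*Step 3: averaging over $M$.* Put $z=2\beta\rho M/V$ and take $m=V\max(1,z)$. By (A.1), $\omega(F)^{1/V}$ is at most $e^{3+z}$ if $z\le1$, and at most $e^4z$ otherwise. In both cases it is at most $e^3+e^4z$.

The Poisson identity $\mathrm EM^k=\mathrm EM\cdot\mathrm E(M+1)^{k-1}$ gives $\|M\|_V\le\mathrm EM+V$ by induction. Moreover, $2\beta\rho\,\mathrm EM=\tau$ and $2\beta\rho\le1/2$. By Minkowski's inequality,
$$W(a,b)^{1/V}\le e^3+e^4\big(\tau/V+\tfrac12\big)\le e^4(1+\tau/V).\qquad∎$$

## Appendix B. Proof of the lower bound in Theorem 4.1

We use the notation of Section 4, with $y=y_*$. We construct about $T^V$ sets $B$, using graphs of polynomials over a finite field as in Reed–Solomon codes, and apply the second moment method.

*Step 1: the class.* Put $\ell=\log2/|\phi(1/2)|\asymp1$. Let $s$ be the least multiple of $V$ with $s\ell\phi'(1)\ge y$, and let $h=\lfloor\log_2s\rfloor$. Then
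$$s\asymp\log T,\qquad|s\ell\phi'(1)-y|\le C,\qquad e^{-y}/\sqrt s\asymp T^{-V}.\tag{B.1}$$

Form a rooted tree from a path of $s/V-h$ vertices that starts at the root and ends at the top vertex of a complete binary tree of height $h$. This tree has at most $3s$ vertices. It has $2^h$ branches (root-to-leaf paths), each with $s/V$ vertices. Let $\mathcal X$ be the vertex set of $V$ disjoint copies of it.

By Bertrand's postulate, there is a prime $r$ with
$$\frac{np\theta^2}{12V\ell s}\le r\le\frac{np\theta^2}{6V\ell s}.$$
For large $T$ we have $r\ge3Vs$, so we can identify $\mathcal X$ with a subset of the field $\mathbb F_r$. As $\mu$ has no atoms in $\mathbb A$, we can choose disjoint Borel cells $C_{x,z}\subseteq\mathbb A$, for $(x,z)\in\mathcal X\times\mathbb F_r$, with $\theta^2n\mu(C_{x,z})=\ell$. Their total measure is at most $p/2$.

Let $f$ be a polynomial over $\mathbb F_r$ of degree less than $V$. Let $\Gamma$ be a union of $V$ branches, one from each tree. Define
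$$B(f,\Gamma)=\bigcup_{x\in\Gamma}C_{x,f(x)}.$$
Let $\mathcal B$ be the class of these sets and $\mathcal A=\{\mathbb A\setminus B:B\in\mathcal B\}$. Each $B$ consists of $s$ cells, and $|\mathcal B|=(r2^h)^V\asymp T^V$.

*Step 2: the VC dimension is at most $V$.* Suppose that $\mathcal A$ shatters $V+1$ points. They lie in $\mathbb A$, so $\mathcal B$ shatters them too. They therefore lie in distinct cells $C_{x_i,f(x_i)}$, $0\le i\le V$, of a single set $B(f,\Gamma)$. Two of the $x_i$ lie on the same branch; say $x_0$ is an ancestor of $x_1$.

Let $B(f',\Gamma')$ contain the points with indices $1,\dots,V$. Then $f'$ and $f$ agree at $V$ places, so $f'=f$. Also $x_1\in\Gamma'$, which forces $x_0\in\Gamma'$. Hence this set contains the point with index $0$ as well, contradicting shattering.

*Step 3: the first moment.* Let $Y=\#\{B\in\mathcal B:Z_B>y\}$. Under $\Pi_{B,1}$, the count $N(B)$ is Poisson with mean $\asymp s/\theta^2$, and $Z_B$ has mean $s\ell\phi'(1)$.

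The interval $(y,y+1+|\theta|]$ contains at least $1/|\theta|$ lattice values of $Z_B$. By (B.1), they correspond to values of $N(B)$ within $C/|\theta|$ of its mean. By (4.1), each has $\Pi_{B,1}$-probability at least $c|\theta|/\sqrt s$. Since $d\Pi/d\Pi_{B,1}=e^{-Z_B}$,
$$\Pi(Z_B>y)\ge ce^{-y}/\sqrt s\ge cT^{-V},\qquad\text{so}\qquad\mathrm E_\Pi Y\ge c.$$

*Step 4: the second moment.* Suppose first that $B$ and $B'$ use the same polynomial, and that $B\setminus B'$ has $j\ge0$ cells. If $Z_B>y$ and $Z_{B'}>y$, then
$$Z_{B\cap B'}+\tfrac12Z_{B\triangle B'}>y.$$
The two summands are independent, and one of the two sets has at least $s/2$ cells. Apply (4.4) to that summand conditionally on the other, and integrate. This gives
$$\Pi(Z_B>y,\ Z_{B'}>y)\le\frac{Ce^{-y}}{\sqrt s}\,e^{2j\ell\phi(1/2)}\le C\,4^{-j}\,T^{-V}.$$
In each tree, at most $2^i$ branches miss exactly $i$ vertices of a given branch. For fixed $B$, the sum of $4^{-j}$ over these $B'$ is therefore at most $(\sum_{i\ge0}2^{-i})^V=2^V$. Such pairs contribute at most $C$ to $\mathrm E_\Pi Y^2$.

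If the polynomials differ, $B$ and $B'$ share at most $V-1$ cells. Condition on $Z_{B\cap B'}$, and apply (4.4) to the independent variables $Z_{B\setminus B'}$ and $Z_{B'\setminus B}$. We obtain
$$\Pi(Z_B>y,\ Z_{B'}>y)\le\frac{Ce^{-2y}}s\,\mathrm E_\Pi e^{2Z_{B\cap B'}}\le\frac{Ce^{-2y}}s\,e^{V\ell\phi(2)}\le CT^{-2V}.$$
These pairs also contribute at most $C$. By the Cauchy–Schwarz inequality,
$$\Pi(Z>y)\ge\frac{(\mathrm E_\Pi Y)^2}{\mathrm E_\Pi Y^2}\ge c_1$$
for some $c_1=c_1(V,\eta)>0$.

*Step 5: return to the sample.* Write $K=K_1+K_2$, where $K_1$ counts the points in the cells. By Chebyshev's inequality, the event
$$\big\{Z>y,\ |K_1-\mathrm E_\Pi K_1|\le\sqrt{2nq/c_1}\big\}$$
has $\Pi$-probability at least $c_1/2$. Under $\Pi$, the variable $K_2$ is independent of $(Z,K_1)$ and is Poisson with mean in $[nq/2,nq]$. For $|k-nq|\le\sqrt{nq}$, (4.1) therefore gives
$$\Pi(Z>y,\ K=k)\ge c/\sqrt{nq},\qquad\text{and hence}\qquad\pi_k(y)\ge c.$$

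In (4.5), keep only the integers $k$ with $\xi_k\in(y-1-|\theta|,y]$. There are at least $1/|\theta|$ of them. For large $T$, each satisfies $|k-nq|\le y/|\theta|\le\sqrt{nq}$, and so
$$\pi_k(\xi_k)\ge\pi_k(y)\ge c,\qquad e^{\kappa\xi_k}\ge ce^{\kappa y},\qquad\mathrm P_q(K=k)\ge c|\theta|/\sqrt T.$$
Thus (4.5) is at least $ce^{\kappa y_*}/\sqrt T$, which proves Theorem 4.1(ii). ∎
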